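\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title{Forward-Flatness at Regular Equilibria:\\ A Rank Test, Flat Outputs without Integration,\\ and PSPACE-Completeness for Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolar, Schrotshamer and Sch\"oberl characterized the forward-flatness of a smooth submersive discrete-time system by a sequence of codistributions. Their theorem applies at regular equilibria, where these codistributions and the intermediate ones have constant dimension. We strengthen it under the same hypotheses. Forward-flatness is equivalent to a single rank condition on two constant matrices, and it already follows from the existence of a continuous flat output. A flat output with the least possible shift order in the parameterization of the state can be computed by differentiation and the inverse function theorem alone, without solving differential equations. For polynomial systems with rational coefficients and an equilibrium at the origin, the rank test decides regularity, and forward-flatness in the regular case, in polynomial space. We prove a matching lower bound: the problem is PSPACE-complete, even for systems of degree at most four with a regular origin. For polynomial systems given by straight-line programs it is coNP-hard already with three inputs.
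\end{abstract}

\section{Introduction}

A control system is flat in the sense of Fliess, L\'evine, Martin and Rouchon \cite{FLMR} if its trajectories are freely parameterized by an output and finitely many of its time derivatives. Such a parameterization largely solves the motion planning problem. One therefore wants to decide whether it exists and, if so, to compute it.

In discrete time, shifts take the place of derivatives. Shifts in both directions are admitted in \cite{DKS,GM}. We are concerned with forward-flatness, where only forward-shifts occur, and which includes the static feedback linearizability studied in \cite{Grizzle,Jakubczyk}.

The decomposition theorem of \cite{KSD} led to a test for forward-flatness by involutive distributions \cite{KDS}; see \cite{SL} for a related approach. Kolar, Schrotshamer and Sch\"oberl \cite{KSS} then proved that a system is forward-flat exactly if a certain decreasing sequence of integrable codistributions $P_k$ reaches zero. The two tests were shown to be dual in \cite{SKSdual}. More recently, backward-flatness was reduced to forward-flatness in \cite{SKSback} and characterized directly in \cite{KSSback}. The latter paper also derives a backward-flat output from its sequence and bounds the number of shifts by the length of the sequence. The forward-flatness tests assume constant dimensions, and they are recursive: every step differentiates the symbolic result of the previous one. The number of steps is at most the state dimension, but this says little about the total cost, since the expressions may grow. To our knowledge, the complexity of the problem has not been determined. Moreover, in \cite{KSD,KDS,SL,KSS} a flat output is obtained only after solving ordinary or partial differential equations.

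The present paper improves the theorem of \cite{KSS} under its own constant-dimension hypothesis, which we call regularity. First, we show that the $P_k$ are spanned by the differentials of certain Taylor coefficients. This gives flat outputs without any integration. It also shows that a system which fails the test does not even have a continuous flat output. (For static feedback linearization in continuous time, the relation between the topological and the smooth problem was studied in \cite{BP}.) Second, we replace the recursion by one Kalman-type rank condition on finitely many derivatives of the system map at the equilibrium. Third, we determine the complexity for polynomial systems with rational coefficients and an equilibrium at the origin. The matrices of the rank test are exponentially large, but the test can be carried out in polynomial space, and the problem is PSPACE-hard. So no test runs in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$. The lower bound uses the arithmetization of quantified Boolean formulas developed in \cite{LFKN,Shamir}, with the degree reduction of Shen \cite{Shen}. What is new is that the sequence $P_k$ of a small regular system can perform this computation. We make no claim about forward-flatness at equilibria that are not regular.

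Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:systems} recalls the test of \cite{KSS}. Section~\ref{sec:integrals} constructs first integrals and flat outputs. The rank test and the strengthened theorem follow in Section~\ref{sec:rank}, and the complexity results in Section~\ref{sec:complexity}. Section~\ref{sec:examples} contains two examples, the second of which gives the lower bound for three inputs.

\section{Notation and Preliminaries}\label{sec:notation}

Functions and codistributions are smooth and defined near the origin, unless stated otherwise. Intersections and dimensions of codistributions are understood pointwise. For a tuple $\phi$ of functions, $\partial_x\phi$ is its Jacobian matrix and $\spn\{\dd\phi\}$ the span of the differentials of its components. Tuples may be empty. The letter $\alpha$ denotes a multi-index, and $\subset$ allows equality. A \emph{Nash function} is an analytic function that is algebraic over the polynomials. Nash functions are closed under composition, differentiation and local inversion.

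A \emph{straight-line program} computes polynomials from the variables and from rational constants, written in binary, by a list of additions, subtractions and multiplications. A list of monomials is readily converted into such a program. We use three results from complexity theory.
\begin{enumerate}
\item[(C1)] Deciding the truth of a fully quantified Boolean formula in prenex conjunctive normal form with three literals per clause is PSPACE-complete \cite{SM}.
\item[(C2)] From a formula in conjunctive normal form one can compute in polynomial time an integer matrix whose permanent is a power of $4$ times the number of satisfying assignments \cite[Lemma 3.1]{Valiant}.
\item[(C3)] Iterated sums and products of rational numbers, and ranks of rational matrices, can be computed in work space polylogarithmic in the length of the input \cite{Borodin,BCP,Mulmuley}. Determinants have straight-line programs that can be constructed in polynomial time \cite{Berkowitz}.
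\end{enumerate}
Hardness refers to polynomial-time many-one reductions.

\section{Discrete-time Systems and Forward-flatness}\label{sec:systems}

We study systems
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad \dim(x)=n,\quad \dim(u)=m\geq1,
\end{equation}
near an equilibrium, which we place at the origin. The system is \emph{submersive} if $\partial_{(x,u)}f$ has rank $n$ there. In this case we choose a tuple $h$ of $m$ of the coordinates $(x,u)$ such that
\[
\theta=f(x,u),\qquad \xi=h(x,u)
\]
are local coordinates, called \emph{adapted}. We write the state in these coordinates as $x=g(\theta,\xi)$.

A trajectory is described by $(x,u,u_{[1]},u_{[2]},\ldots)$. The forward-shift $\delta$ acts on functions of finitely many of these variables by substituting $(f(x,u),u_{[1]},u_{[2]},\ldots)$. We write $y^+=\delta(y)$ and $y_{[i]}=\delta^i(y)$.

\begin{defn}
An $m$-tuple of smooth functions $y=\varphi(x,u,\ldots,u_{[q]})$ is a \emph{flat output} if, near the origin, $x$ and $u$ are smooth functions of finitely many of $y_{[0]},y_{[1]},\ldots$. If a flat output exists, the system is \emph{forward-flat}.

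We call $y$ a \emph{continuous flat output} if $\varphi$ is only required to be continuous, and no regularity at all is required of the functions expressing $x$ and $u$. The \emph{order} of $y$ is the least $N$ such that, near the origin, $x$ is a function of $y_{[0]},\ldots,y_{[N-1]}$.
\end{defn}

The following sequence was introduced in \cite{KSS}. We give names to its intermediate codistributions.

\begin{algo}\label{alg:P}
Let $P_1=\spn\{\dd x\}$. Step $k\geq1$ consists of three operations.
\begin{enumerate}
\item Set $Q_k^0=P_k\cap\spn\{\dd\theta\}$.
\item Let $Q_k^j$ be spanned by the 1-forms of $Q_k^0$ and their Lie derivatives up to order $j$ along $\spn\{\partial_\xi\}$. Let $P_{k+1}^+$ be the union of the $Q_k^j$.
\item Obtain $P_{k+1}$ by replacing $\theta$ with $x$ in a basis of $P_{k+1}^+$ that does not depend on $\xi$.
\end{enumerate}
\end{algo}

The last operation rests on the following fact \cite[Section 4]{KSS}: a subcodistribution of $\spn\{\dd\theta\}$ of constant dimension which is invariant under $\spn\{\partial_\xi\}$ has a basis independent of $\xi$. Note also that if $Q_k^0$ has constant dimension and is spanned by the rows of $\Omega(\theta,\xi)\dd\theta$, then $Q_k^j$ is spanned by the rows of $\partial_\xi^\alpha\Omega\,\dd\theta$, $|\alpha|\leq j$. Here $\xi$ may be any tuple that completes $\theta$ to coordinates.

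\begin{defn}
Step $k$ is \emph{regular} if $Q_k^0,\ldots,Q_k^m$ have constant dimension near the origin. The origin is \emph{regular} if the system is submersive and steps $1,\ldots,n$ are regular.
\end{defn}

Regularity is part of the standing assumptions of \cite{KSS}, where all codistributions that occur have locally constant dimension.

\begin{lem}\label{lem:order}
If steps $1,\ldots,k$ are regular, then $P_{k+1}^+=Q_k^m$ and $P_{k+1}\subset P_k$.
\end{lem}

\begin{proof}
Put $P_1^+=\spn\{\dd\theta\}$. We have $Q_k^0\subset P_k^+$. This is trivial for $k=1$, and for $k>1$ induction gives $Q_k^0\subset Q_{k-1}^0\subset P_k^+$. Since $P_k^+$ is invariant, it contains every $Q_k^j$. Furthermore $\dim Q_k^0\geq\dim P_k^+-m$, because $\spn\{\dd\theta\}$ has codimension $m$. Hence either two consecutive members of $Q_k^0\subset\cdots\subset Q_k^m$ coincide, or $Q_k^m=P_k^+$. In both cases $Q_k^m$ is invariant, so $P_{k+1}^+=Q_k^m\subset P_k^+$.
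\end{proof}

At a regular origin the sequence is therefore stationary from $P_{n+1}$ on, and all later steps are regular as well. The main theorem of \cite{KSS} states that the system is then forward-flat if and only if $P_{n+1}=0$. Our proofs do not use this theorem.

\section{First Integrals and Flat Outputs}\label{sec:integrals}

In \cite{KSS} the $P_k$ are shown to satisfy the Frobenius condition. We construct their first integrals directly.

\begin{algo}\label{alg:phi}
Let $\phi_1=x$, and do the following for $k\geq1$.
\begin{enumerate}
\item Write $\phi_k$ in adapted coordinates. Choose a maximal tuple $a_k$ of its components such that $\partial_\xi a_k$ has independent rows at the origin.
\item Introduce $a_k$ as coordinates in place of suitable components of $\xi$, and write
\begin{equation}\label{eq:psi}
\phi_k=\psi_k(\theta,a_k).
\end{equation}
\item Among the components of $(\partial_{a_k}^\alpha\psi_k)(x,0)$, $|\alpha|\leq m$, choose a maximal tuple with independent differentials at the origin. Subtract its value at the origin and call the result $\phi_{k+1}(x)$.
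\end{enumerate}
\end{algo}

\begin{prop}\label{prop:phi}
Let steps $1,\ldots,k-1$ be regular. Then $\dd\phi_k$ is a basis of $P_k$, and
\begin{equation}\label{eq:Q0}
Q_k^0=\{\lambda\,\partial_\theta\phi_k\,\dd\theta:\ \lambda\,\partial_\xi\phi_k=0\},\qquad
\dim Q_k^0=\dim P_k-\rank\partial_\xi\phi_k .
\end{equation}
If $Q_k^0$ has constant dimension, then a representation \eqref{eq:psi} exists, and $Q_k^0$ is spanned by the rows of $\partial_\theta\psi_k\,\dd\theta$.
\end{prop}

\begin{proof}
The first assertion holds for $k=1$. Assume that it holds for $k$. Then \eqref{eq:Q0} follows from the definition of $Q_k^0$.

Let $Q_k^0$ have constant dimension. By \eqref{eq:Q0}, $\partial_\xi\phi_k$ has constant rank $\dim(a_k)$. Complete $(\theta,a_k)$ to coordinates by components $\xi'$ of $\xi$. Since $a_k$ is part of $\phi_k$, the value of the rank forces $\partial_{\xi'}\phi_k=0$ in these coordinates. This proves \eqref{eq:psi}. Now $P_k$ is spanned by $\dd a_k$ and the rows of $\partial_\theta\psi_k\,\dd\theta$, so these rows span $Q_k^0$.

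If step $k$ is regular, Lemma~\ref{lem:order} shows that $P_{k+1}^+$ is spanned by the rows of
\[
\partial_\theta\partial_{a_k}^\alpha\psi_k(\theta,a_k)\,\dd\theta,\qquad |\alpha|\leq m .
\]
This span does not depend on $a_k$, so we may set $a_k=0$. The rows then become the differentials of the functions $\partial_{a_k}^\alpha\psi_k(\theta,0)$. As the dimension is constant, $\dd\phi_{k+1}$ is a basis of $P_{k+1}$.
\end{proof}

Thus $\phi_{k+1}$ records the set of values that $\phi_k$ takes on the predecessors of a state. This is a smooth analogue of the amalgamation of states in symbolic dynamics \cite{Williams}.

A candidate for a flat output can now be selected by linear algebra at the origin. Go through the components of
\begin{equation}\label{eq:list}
\phi_n,\ \phi_{n-1},\ \ldots,\ \phi_1,\ u
\end{equation}
in this order. Keep a component if its gradient with respect to $\xi$ at the origin is independent of the gradients of those already kept. Since $\phi_1=x$ and $\rank\partial_\xi(x,u)=m$, this gives an $m$-tuple $\hat y$, and $(\theta,\hat y)$ are coordinates.

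\begin{prop}\label{prop:suff}
If the origin is regular and $P_{N+1}=0$ with $N\leq n$, then $\hat y$ is a flat output of order at most $N$.
\end{prop}

\begin{proof}
Fix $k\leq N$, and let $y'$ be the part of $\hat y$ taken from $\phi_n,\ldots,\phi_k$. The sequence is nested, so $\dd y'\in P_k$, and $\dim(y')$ is the constant rank of $\partial_\xi\phi_k$. As in the proof of \eqref{eq:psi}, it follows that $\phi_k=\chi(\theta,y')$ for some $\chi$. The rows of
\[
\partial_\theta\chi\,\dd\theta=\dd\phi_k-\partial_{y'}\chi\,\dd y'
\]
lie in $Q_k^0\subset P_{k+1}^+=\spn\{\dd\phi_{k+1}(\theta)\}$. Hence $\chi$ depends on $\theta$ only through $\phi_{k+1}(\theta)$. In other words, $\phi_k$ is a smooth function of $\delta(\phi_{k+1})$ and $\hat y$.

Since $\phi_{N+1}$ is empty, downward induction shows that $\phi_k$ is a smooth function of $\hat y_{[0]},\ldots,\hat y_{[N-k]}$. For $k=1$ this parameterizes $x$. Finally, $u$ is a smooth function of $(\theta,\hat y)=(\delta(x),\hat y)$.
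\end{proof}

The converse needs no differentiability of the output.

\begin{prop}\label{prop:nec}
If the origin is regular and there is a continuous flat output of order $N$, then $P_{N+1}=0$.
\end{prop}

\begin{proof}
Let $y=\varphi$ be this output. For a trajectory $s$ with initial state $x$, let $\xi*s$ be the trajectory obtained by putting in front of $s$ the state-input pair with adapted coordinates $(x,\xi)$. Then $y_{[i+1]}(\xi*s)=y_{[i]}(s)$. Only finitely many entries of $s$ matter below, so we may regard $s$ as a point of a finite-dimensional space.

The continuous map $(\xi,s)\mapsto(\varphi(\xi*s),s)$ is injective near the origin. Indeed, if $\varphi(\xi*s)=\varphi(\xi'*s)$, then all shifts of $y$ agree on these two trajectories. So their first state-input pairs agree, and $\xi=\xi'$. By Brouwer's theorem on invariance of domain, the map is a homeomorphism onto a neighborhood of $(\varphi(0),0)$. Hence there is a continuous map $\Xi$ on that neighborhood with
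\[
\varphi\bigl(\Xi(y,s)*s\bigr)=y,\qquad \Xi(\varphi(0),0)=0 .
\]

We claim the following for $k=1,\ldots,N+1$. If $y_{[0]},\ldots,y_{[N-k]}$ agree on two trajectories $s,s'$ sufficiently close to the origin, then their initial states satisfy $\phi_k(x)=\phi_k(x')$.

For $k=1$ this is the definition of the order. Assume the claim for some $k\leq N$, and let $y_{[0]},\ldots,y_{[N-k-1]}$ agree on $s$ and $s'$. Put $\xi'=\Xi(\varphi(\xi*s),s')$. For all $(\xi,s,s')$ in a small enough product neighborhood of the origin, the claim for $k$ applies to $\xi*s$ and $\xi'*s'$, on which $y_{[0]},\ldots,y_{[N-k]}$ agree. So $\phi_k$, and in particular its part $a_k$, takes the same value at their initial states. By \eqref{eq:psi},
\[
\psi_k(x,a)=\psi_k(x',a)\qquad\text{for } a=a_k(x,\xi).
\]
Since $\partial_\xi a_k$ has full row rank, for small $x$ these values of $a$ cover a neighborhood of $0$. The Taylor coefficients at $a=0$ of the two sides therefore agree, and $\phi_{k+1}(x)=\phi_{k+1}(x')$.

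For $k=N+1$ the claim imposes no condition on $y$. So $\phi_{N+1}$ is locally constant, which means that $P_{N+1}=0$.
\end{proof}

\section{Rank Test for Forward-flatness}\label{sec:rank}

We first express all dimensions in Algorithm~\ref{alg:P} by ranks of explicit matrices, and then state the strengthened test.

\subsection{Definition of the Matrices}

Fix $k\geq1$ and $0\leq j\leq m$. Run the system $k$ steps backward,
\begin{equation}\label{eq:back}
x_{k+1}=\theta,\qquad x_i=g(x_{i+1},\xi_i),\quad i=k,\ldots,1,
\end{equation}
and write the result as $x_1=X_k(\theta,\xi_1,\ldots,\xi_k)$. Let $p=(\bar\theta,\bar\xi_1,\ldots,\bar\xi_k)$ be a point near the origin, and put $\varepsilon_i=\xi_i-\bar\xi_i$. A monomial $\varepsilon_1^{\alpha_1}\cdots\varepsilon_k^{\alpha_k}$ is \emph{admissible} if $|\alpha_i|\leq m$ for $i<k$ and $|\alpha_k|\leq j$. For an $\R^n$-valued function $F$, set $\theta=\bar\theta$, expand $F$ in $\varepsilon$, and collect the coefficients of the admissible monomials in a column $T(F)$. We define two real matrices.
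\begin{itemize}
\item $A_{k,j}(p)$ has the columns $T(\partial_{\theta^l}X_k)$, $l=1,\ldots,n$.
\item $B_{k,j}(p)$ has the columns $T(\mu\,\partial_{\xi_i^l}X_k)$, where $i=1,\ldots,k$, $l=1,\ldots,m$, and $\mu$ runs through the admissible monomials in $\varepsilon_i,\ldots,\varepsilon_k$ alone.
\end{itemize}
Finally, let
\[
d_{k,j}(p)=\rank\,[A_{k,j}(p),\,B_{k,j}(p)]-\rank B_{k,j}(p).
\]

\begin{lem}\label{lem:rank}
Let steps $1,\ldots,k-1$ be regular. If $j\geq1$, assume also that $Q_k^0$ has constant dimension. Then, for all $p$ near the origin, $d_{k,j}(p)$ is the dimension of $Q_k^j$ at $(\bar\theta,\bar\xi_k)$.
\end{lem}

\begin{proof}
Let $\mathcal R_i$ be the ring of polynomials in $\varepsilon_i,\ldots,\varepsilon_k$ modulo the monomials that are not admissible. Thus $\R=\mathcal R_{k+1}\subset\mathcal R_k\subset\cdots\subset\mathcal R_1$. Taylor expansion along \eqref{eq:back}, with $\theta=\bar\theta$, is a ring homomorphism which maps smooth functions of $x_i$, and of $(x_{i+1},\xi_i)$, into $\mathcal R_i$. The equations below are read in these rings.

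Call $v_1\in\mathcal R_1^n$ \emph{removable} if $v_1=0$. Call $v_{i+1}\in\mathcal R_{i+1}^n$ removable if
\[
v_i=\partial_\theta g(x_{i+1},\xi_i)\,v_{i+1}+\partial_\xi g(x_{i+1},\xi_i)\,\eta_i\ \in\mathcal R_i^n
\]
is removable for some $\eta_i\in\mathcal R_i^m$. By the chain rule, $v_1=\partial_\theta X_k\,v_{k+1}+\sum_i\partial_{\xi_i}X_k\,\eta_i$. Hence $v_{k+1}\in\R^n$ is removable if and only if $A_{k,j}v_{k+1}$ lies in the image of $B_{k,j}$. These vectors form a subspace of codimension $d_{k,j}(p)$. It remains to identify this subspace with the annihilator of $Q_k^j$ at $(\bar\theta,\bar\xi_k)$, viewed as a space of row vectors.

Consider for $i\leq k$ the statement
\begin{equation}\label{eq:claim}
v_i\text{ is removable}\iff\partial_x\phi_i(x_i)\,v_i=0 .
\end{equation}
It holds for $i=1$, since $\phi_1=x$. If it holds for $i$, then $v_{i+1}$ is removable if and only if
\begin{equation}\label{eq:solve}
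\partial_\theta\phi_i\,v_{i+1}+\partial_\xi\phi_i\,\eta_i=0
\end{equation}
has a solution $\eta_i\in\mathcal R_i^m$. Here $\phi_i$ is written in adapted coordinates, and its derivatives are taken at $(x_{i+1},\xi_i)$.

If $i=k$ and $j=0$, then \eqref{eq:solve} is a real linear equation. By \eqref{eq:Q0} it is solvable exactly if $Q_k^0$ annihilates $v_{k+1}$, as required.

In all other cases $Q_i^0$ has constant dimension, so \eqref{eq:psi} is available. The rows of \eqref{eq:solve} that belong to $a_i$ can always be solved for $\eta_i$, because $\partial_\xi a_i$ has a smooth right inverse. For every solution of these rows, \eqref{eq:solve} reduces to
\[
\Omega(x_{i+1},\xi_i)\,v_{i+1}=0,\qquad \Omega(\theta,\xi)=(\partial_\theta\psi_i)(\theta,a_i(\theta,\xi)).
\]
Neither $x_{i+1}$ nor $v_{i+1}$ contains $\varepsilon_i$. Comparing the coefficients of the monomials in $\varepsilon_i$ gives the equivalent condition
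\begin{equation}\label{eq:coeff}
(\partial_\xi^\alpha\Omega)(x_{i+1},\bar\xi_i)\,v_{i+1}=0\qquad\text{whenever $\varepsilon_i^\alpha$ is admissible.}
\end{equation}
For $i=k$ this says that $Q_k^j$ annihilates $v_{k+1}$, as required. For $i<k$, Lemma~\ref{lem:order} and Proposition~\ref{prop:phi} show that the rows of $\partial_\xi^\alpha\Omega(\theta,\bar\xi_i)$, $|\alpha|\leq m$, and the rows of $\partial_x\phi_{i+1}(\theta)$ span the same space, whose dimension is constant. So each family consists of smooth linear combinations of the other. Hence \eqref{eq:coeff} is equivalent to $\partial_x\phi_{i+1}(x_{i+1})v_{i+1}=0$. This is \eqref{eq:claim} for $i+1$, and the induction is complete.
\end{proof}

\subsection{Characterization of Forward-flatness}

Put $A=A_{n,0}(0)$ and $B=B_{n,0}(0)$. These matrices have $n\binom{2m}{m}^{n-1}$ rows. They depend only on the derivatives of $f$ at the origin up to order $m(n-1)+1$.

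Our first main result contains the theorem of \cite{KSS} as the equivalence of (i) and (ii).

\begin{thm}\label{thm:main}
Let the origin be a regular equilibrium of the smooth system \eqref{eq:sys}. The following are equivalent.
\begin{enumerate}
\item[(i)] The system is forward-flat.
\item[(ii)] $P_{n+1}=0$.
\item[(iii)] $\rank\,[A,B]=\rank B$.
\item[(iv)] The system has a continuous flat output.
\item[(v)] The tuple $\hat y$ selected from \eqref{eq:list} is a flat output.
\end{enumerate}
In this case $\hat y$ has the least order among all continuous flat outputs. If $f$ is Nash, for instance polynomial or rational, then so is $\hat y$.
\end{thm}

\begin{proof}
The implications (v)$\Rightarrow$(i)$\Rightarrow$(iv) are trivial. Proposition~\ref{prop:nec} gives (iv)$\Rightarrow$(ii), since the sequence decreases and is stationary from $P_{n+1}$ on. Proposition~\ref{prop:suff} gives (ii)$\Rightarrow$(v). By Lemma~\ref{lem:rank}, (iii) means $Q_n^0=0$, which is equivalent to (ii).

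Let $N$ be minimal with $P_{N+1}=0$. The two propositions show that $\hat y$ has order at most $N$, and that no continuous flat output has a smaller order. Finally, Algorithm~\ref{alg:phi} uses only composition, local inversion and differentiation, so it preserves Nash functions.
\end{proof}

\begin{example}
Consider $x^{1,+}=x^2+c\,x^1u$, $x^{2,+}=u$ with a constant $c$, and take $\xi=x^1$. Then $g=(\xi,\theta^1-c\,\xi\theta^2)$ and $Q_1^0=\spn\{\dd\theta^1-c\,\xi\,\dd\theta^2\}$. The origin is regular for every $c$, and
\[
X_2=\bigl(\xi_1,\ \xi_2-c\,\xi_1(\theta^1-c\,\xi_2\theta^2)\bigr).
\]
The admissible monomials are $1$ and $\xi_1$. The columns of $B$ represent $(1,0)$, $(\xi_1,0)$ and $(0,1)$, and those of $A$ represent $(0,-c\,\xi_1)$ and $(0,0)$. So a flat output, even a continuous one, exists only for $c=0$, although the linearization is controllable for every $c$.
\end{example}

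\begin{rem}
The last statement of Theorem~\ref{thm:main} is specific to discrete time. The system $\dot x^1=u$, $\dot x^2=x^1+x^2u$ is static feedback linearizable at the origin. Its linearizing outputs are functions of $x^2\exp(-x^1)$, and none of them is Nash.
\end{rem}

\section{Complexity of the Test}\label{sec:complexity}

In this section $f$ is polynomial with rational coefficients, and $f(0,0)=0$.

\subsection{Upper Bound}

\begin{prop}\label{prop:upper}
Given a straight-line program for $f$, one can decide in polynomial space whether the origin is regular and, if it is, whether the system is forward-flat.
\end{prop}

\begin{proof}
\emph{Reduction to ranks.} Try all choices of $h$. If none gives adapted coordinates, the system is not submersive. Otherwise consider, for $k\leq n$, the polynomial map
\[
\zeta=(x,u,\ldots,u_{[k-1]})\ \longmapsto\ (\theta,\xi_1,\ldots,\xi_k)=\bigl(\delta^k(x),h,\delta(h),\ldots,\delta^{k-1}(h)\bigr).
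\]
It is a local diffeomorphism at the origin, and $X_k$ is the $x$-part of its inverse. Let $J$ be its Jacobian matrix and $\Delta=\det J$. The coordinate vector fields of $(\theta,\xi_1,\ldots,\xi_k)$ are $\Delta^{-1}V_l$, where the polynomial vector fields $V_l$ are the columns of the adjugate of $J$. For a polynomial $b$,
\begin{equation}\label{eq:der}
\Delta^{-1}V_l\bigl(b/\Delta^{2i}\bigr)=\bigl(\Delta\,V_l(b)-2i\,b\,V_l(\Delta)\bigr)/\Delta^{2i+2}.
\end{equation}
Up to factorials, each nonzero entry of $A_{k,j}$ and $B_{k,j}$ arises from a component of $x$ by at most $km+1$ such derivatives. After multiplication by $\Delta^{2km+2}$, both matrices are therefore polynomial in $\zeta$. Let $d^*_{k,j}$ be the value of $d_{k,j}$ formed with their generic ranks. It is attained on an open dense set.

We claim that the origin is regular if and only if
\begin{equation}\label{eq:regtest}
d_{k,j}(0)=d_{k,j}^*\qquad\text{for all } 1\leq k\leq n,\ 0\leq j\leq m .
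\end{equation}
Go through the pairs $(k,j)$ in lexicographic order, and suppose that all earlier codistributions have constant dimension. By Lemma~\ref{lem:rank}, $\dim Q_k^j$ equals $d_{k,j}(0)$ at the origin, and it equals $d_{k,j}^*$ on a dense subset of a neighborhood. This dimension is the rank of a smooth matrix if $j\geq1$. By \eqref{eq:Q0}, it is a constant minus such a rank if $j=0$. By semicontinuity, a rank that has one value on a dense set is constant near the origin exactly if it has that value at the origin. This proves the claim. In the regular case, Theorem~\ref{thm:main} shows that forward-flatness is equivalent to $d_{n,0}(0)=0$.

\emph{Space bound.} Call a quantity exponential if it is at most $2^{\mathrm{poly}(s)}$, where $s\geq n,m$ is the length of the input. The matrices have exponentially many entries. By \eqref{eq:der} and (C3), each entry is obtained from variables and constants by an explicit list of polynomially many ring operations and partial differentiations. Write each polynomial as an integer polynomial over a common denominator. One operation at most doubles the largest degree, and it at most doubles the largest bit length up to an additive polynomial term. There are polynomially many variables. So the full coefficient arrays of all these polynomials have exponential size.

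All minors have degree at most some exponential bound $K$. A nonzero polynomial of degree at most $K$ does not vanish on the whole grid $\{0,\ldots,K\}^{n+km}$. The generic ranks are thus the maximal ranks on this grid, whose points have polynomial length and can be enumerated.

By (C3), each operation on coefficient arrays, the evaluation at a grid point, and the rank computation need space polylogarithmic in an exponential quantity, which is polynomial space. We do not store the intermediate arrays and matrices, but recompute each of their bits when it is requested. The recursion has polynomial depth and uses polynomial space at each level. Hence submersivity, \eqref{eq:regtest} and $d_{n,0}(0)=0$ can be checked in polynomial space.
\end{proof}

\subsection{Lower Bound}

We construct systems for which Algorithm~\ref{alg:P} evaluates a quantified Boolean formula. The state consists of $L\geq3$ blocks, arranged in a cycle. Block $j$ contains a vector in $\R^4$ and its own copy of parameters $t_j,\ldots,t_L$. Here $t_1,\ldots,t_{L-1}$ are scalar and $t_L\in\R^L$, so block $1$ has dimension $2L+3$.

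\emph{Stage} $j$ computes the next value of the following block from block $j$ and from inputs of its own. Write block $j$ as $(z,t,w)$, with $z\in\R^4$, $t=t_j$ and $w=(t_{j+1},\ldots,t_L)$. Write the following block as $(\tilde z,\tilde w)$. For $j=L$ the tuples $w,\tilde w$ are empty, and $\tilde z$ is the whole of block $1$. The equations of the stage are
\begin{equation}\label{eq:stage}
\tilde w^+=w,\qquad E(t)\,\tilde z^+=C(t,w)\,z .
\end{equation}
The polynomial matrices $C$ and $E$ have the same number $e$ of rows. The matrix $C$ has rank $e$ everywhere, and the first $e$ columns of $E$ form a triangular matrix with unit diagonal. The components of $\tilde z^+$ after the first $e$ are the inputs of the stage.

Solving \eqref{eq:stage} for the first $e$ components of $\tilde z^+$ gives a polynomial system \eqref{eq:sys} with $f(0,0)=0$. Since $C$ has full row rank, the functions $(t,w,\tilde z^+)$ have independent differentials. So the system is submersive, and $t$ can be taken as part of $\xi$.

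Different stages act on disjoint sets of variables. Hence each $P_k$ is a direct sum over the blocks, and stage $j$ turns the summand of $P_k$ in block $j$ into the summand of $P_{k+1}$ in the following block. For a family $\Lambda(t,w)\subset\R^4$ of spaces of row vectors, of constant dimension, put
\[
\langle\Lambda\rangle=\spn\{\dd t,\ \dd w,\ \lambda\,\dd z:\ \lambda\in\Lambda\}.
\]
We call the summand $\langle\R^4\rangle$ \emph{full}.

\begin{lem}\label{lem:stage}
For a stage \eqref{eq:stage},
\[
\langle\Lambda\rangle\cap\spn\{\dd\tilde w^+,\dd\tilde z^+\}=\spn\{\dd\tilde w^+,\ \kappa E\,\dd\tilde z^+:\ \kappa C\in\Lambda\}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:stage}, $\kappa C\,\dd z\equiv\kappa E\,\dd\tilde z^+$ modulo $\dd t,\dd w$. This gives the inclusion $\supset$.

Conversely, let $\omega\equiv\lambda\,\dd z$ modulo $\dd t,\dd w$ belong to the intersection. A change of $z$ alone within $\ker C$ leaves $\tilde w^+$ and $\tilde z^+$ fixed, so $\omega$ vanishes in these directions. Thus $\lambda=\kappa C$ for some $\kappa$, and $\omega-\kappa E\,\dd\tilde z^+$ is a combination of $\dd t$ and $\dd w$. The coefficient of $\dd t$ is zero, because $\dd t,\dd w,\dd\tilde z^+$ are independent.
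\end{proof}

In all cases below, the solutions of $\kappa C\in\Lambda$ have a basis that is polynomial in $(t,w)$. The Lie derivatives in Algorithm~\ref{alg:P} then simply add the $t$-derivatives of the corresponding rows $\kappa E$. To verify regularity, we record the dimensions of the successive spans of these rows and their derivatives. Each recorded dimension is valid at every point.

For polynomials in the parameters, define
\begin{align*}
H(G_0,G_1,G_2)&=\{\lambda:\ \lambda_2=G_0\lambda_1+G_1\lambda_3+G_2\lambda_4\},\\
D(G)&=\{\lambda:\ \lambda_2=G\lambda_1,\ \lambda_4=G\lambda_3\}.
\end{align*}
We use five kinds of stages.

\medskip\noindent\emph{The first stage} has $C=(1,0,0,0)$ and $E=(1,0,t,t^2)$. For a full summand the dimensions are $1,2,3$, and the result is $\langle H(0,0,0)\rangle$.

\medskip\noindent\emph{Type I} has
\[
C=\begin{pmatrix}1&-b_0/b_1&\ell_1&\ell_2\\0&1/b_1&0&0\end{pmatrix},\qquad
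E=\begin{pmatrix}1&0&t&t^2\\0&1&0&0\end{pmatrix},
\]
with a rational number $b_1\neq0$ and polynomials $b_0,\ell_1,\ell_2$ of degree at most three. The default values are $b_1=1$ and $b_0=\ell_1=\ell_2=0$. For $\Lambda=H(G_0,G_1,G_2)$, the solutions $\kappa$ are the multiples of $(1,G')$, where
\[
G'=b_0+b_1(G_0+\ell_1G_1+\ell_2G_2).
\]
Suppose that $G'=G_0'+G_1't+G_2't^2$ with coefficients independent of $t$. Then the row $\kappa E=(1,G',t,t^2)$ gives the dimensions $1,2,3$ and the result $\langle H(G_0',G_1',G_2')\rangle$. A full summand gives the dimensions $2,3,4$ and stays full.

\medskip\noindent\emph{Type II} has the default matrix $C$ of type I and
\[
E=\begin{pmatrix}1&0&t&0\\0&1&0&t\end{pmatrix}.
\]
For $\Lambda=H(G,0,0)$ with $G$ independent of $t$, the row $(1,G,t,tG)$ gives the dimensions $1,2$ and the result $\langle D(G)\rangle$. A full summand gives the dimensions $2,4$ and stays full.

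\medskip\noindent\emph{Type III} has
\[
C=\begin{pmatrix}1&0&0&0\\0&0&0&1\\0&1&1&0\end{pmatrix},\qquad
E=\begin{pmatrix}1&0&t^2&t\\0&1&0&0\\0&0&1&0\end{pmatrix}.
\]
For $\Lambda=D(G)$ with $G$ independent of $t$, the solutions $\kappa$ are the multiples of $(1,G^2,G)$. The row $(1,G^2,G+t^2,t)$ gives the dimensions $1,2,3$ and the result $\langle H(G^2,0,0)\rangle$. A full summand gives the dimensions $3,4$ and stays full.

\medskip\noindent\emph{The last stage} has $C=(1,0,0,0)$. Its matrix $E$ is a row whose $2L+3$ entries are the constant $1$, the $L$ components of $t$, and $L+2$ distinct quadratic monomials in $t$. If $C\in\Lambda$, the dimensions are $1,L+1,2L+3$, and the result is the full summand of block $1$. This applies to $\Lambda=\R^4$ and to $\Lambda=H(0,0,0)$. For $\Lambda=H(1,0,0)$ only $\kappa=0$ is possible, and the result is $0$.

\medskip
Every stage maps the zero summand to zero. In each case, solving \eqref{eq:stage} gives equations of degree at most four.

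\begin{prop}\label{prop:lower}
From a formula as in (C1) one can construct in polynomial time a system \eqref{eq:sys} of degree at most four, given by its list of monomials, such that the origin is regular and the system is forward-flat if and only if the formula is true.
\end{prop}

\begin{proof}
Let $\langle H(G,0,0)\rangle$ represent the polynomial $G$. The stages realize three operations.
\begin{enumerate}
\item[(a)] $G\mapsto b_0+b_1G$, by one stage of type I.
\item[(b)] $G\mapsto G^2$, by a stage of type II followed by one of type III.
\item[(c)] $G_0+G_1\tau+G_2\tau^2\mapsto G_0+\ell_1G_1+\ell_2G_2$, where the variable $\tau$ does not occur in the $G_i$ and $\ell_i$. This takes two stages of type I. The first has the default values and the parameter $t=\tau$, and it produces $\langle H(G_0,G_1,G_2)\rangle$. The second uses $\ell_1,\ell_2$.
\end{enumerate}
Except in the first stage of (c), the parameter $t$ of a stage is a new symbol that occurs in none of the polynomials.

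Represent each Boolean variable by a symbol. If $G$ has degree at most two in a symbol $\tau$, we can \emph{linearize} it: apply (c) with $\ell_1=\ell_2=\tau'$, where the new symbol $\tau'$ takes over the role of $\tau$. This makes $G$ affine in that variable, preserves its values at Boolean points, and does not raise its degree in any other variable.

Start with the first stage, which produces $G=0$, and use (a) to obtain $G=1$. For each clause, let $c$ be the multi-affine polynomial of degree at most three that gives its truth value. Use (a), (b), (a) to replace $G$ by
\[
\tfrac12\bigl(G+c-\tfrac12\bigr)^2-\tfrac18 ,
\]
which equals $Gc$ when $G,c\in\{0,1\}$. Then linearize all variables. After the last clause, $G$ is multi-affine and gives the truth value of the quantifier-free part.

Next remove the quantifiers, starting with the innermost. Let $\tau$ represent its variable, so that $G=G_0+G_1\tau$. For a universal quantifier, apply (b) and then (c) with $(\ell_1,\ell_2)=(\frac12,0)$. The result is
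\[
G_0^2+G_0G_1=G|_{\tau=0}\cdot G|_{\tau=1}.
\]
Then linearize the remaining variables. For an existential quantifier, apply $G\mapsto1-G$ before and after these operations. In the end $G$ is the truth value $\gamma\in\{0,1\}$ of the formula, and we append the last stage.

The number $L$ of stages is polynomial in the length of the formula. Every symbol is the parameter of exactly one stage and does not occur after it. If we call the parameter of stage $j$ by the name $t_j$, all symbols needed at that stage are therefore available in block $j$. The polynomials $G$ do not appear in the system equations, so these can be written down in polynomial time.

It remains to follow Algorithm~\ref{alg:P}. All summands of $P_1$ are full. A full summand stays full until it reaches block $1$. It then runs through the computation above and arrives at block $L$ as $\langle H(\gamma,0,0)\rangle$. It returns to block $1$ full if $\gamma=0$, and as zero if $\gamma=1$. Hence only the cases listed before the proposition ever occur. All $Q_k^j$ have constant dimension, and the origin is regular.

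If $\gamma=0$, the summand in block $1$ is full for every $k$. If $\gamma=1$, then $P_{2L+1}=0$, since within $2L$ steps each summand passes through the stages $1,\ldots,L$ in order. Theorem~\ref{thm:main} completes the proof.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower}, together with (C1), give our second main result.

\begin{thm}\label{thm:pspace}
Consider polynomial systems \eqref{eq:sys} with rational coefficients and $f(0,0)=0$, given by straight-line programs or by lists of monomials. Deciding whether the origin is regular and the system is forward-flat there is PSPACE-complete. The problem remains PSPACE-hard for systems of degree at most four whose origin is known to be regular.
\end{thm}

\section{Examples}\label{sec:examples}

The first example illustrates Algorithm~\ref{alg:phi}. The second shows that the test is hard even when the number of inputs is fixed.

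\subsection{Academic Example}

After a translation of $x^4$, the academic example of \cite{KSS} reads
\[
\begin{aligned}
x^{1,+}&=x^2(u^1+1), & x^{2,+}&=u^1, & x^{3,+}&=x^4+u^2,\\
x^{4,+}&=x^5-\frac{x^1(u^1+1)}{x^2+1}, & x^{5,+}&=x^2+u^2 .
\end{aligned}
\]
Take $a_1=\xi=(x^1,x^3)$, and abbreviate
\[
\sigma(x)=\frac{x^1}{1+x^2},\qquad \rho(x)=x^3-x^5+\sigma(x),\qquad \tau(x)=\frac{1+x^2}{1+\sigma(x)} .
\]
Solving $\theta=f(x,u)$ gives $x^2=\sigma(\theta)$, $x^4=\rho(\theta)$ and $x^5=\theta^4+x^1\tau(\theta)$. The Taylor coefficients with respect to $a_1$ yield $\phi_2=(\sigma,\rho,x^4,\tau-1)$.

In the second step, take $a_2=(\sigma(x),\rho(x))$. The other components of $\phi_2$ satisfy $x^4=\rho(\theta)$ and $\tau(x)=(1+\sigma(\theta))/(1+\sigma(x))$, so $\phi_3=(\sigma,\rho)$. In the third step $a_3=\phi_3$, and $\phi_4$ is empty. The dimensions of $Q_1^0$, $Q_1^1$, $Q_2^0$ and $Q_3^0$ are $3$, $4$, $2$ and $0$ near the origin, and further Lie derivatives add nothing. So the origin is regular, and $\hat y=(\sigma,\rho)$ is a flat output. Up to a linear change, this is the output $(\sigma,x^3-x^5)$ which \cite{KSS} obtains with the Frobenius theorem.

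\subsection{A Three-input System and the Permanent}

Let $M$ be an integer $\nu\times\nu$ matrix and $r=\nu^2$. Arrange variables $w^1,\ldots,w^r$ in a $\nu\times\nu$ array $(W_{il})$, and put
\[
\pi=\prod_{i=1}^{\nu}\Bigl(\sum_{l=1}^{\nu} M_{il}W_{il}\Bigr)\ \prod_{l=1}^{\nu}\Bigl(\sum_{i=1}^{\nu} W_{il}\Bigr),\qquad
R=\pi(w^1,\ldots,w^r)\,(w^{r+1})^3\,w^{r+2}.
\]
Consider the following system with $r+5$ states and three inputs:
\begin{equation}\label{eq:per}
\begin{aligned}
z^+&=z-(1+u^1)w^1-u^2\bigl((w^1)^2-1\bigr)-R(w),\\
v^{1,+}&=u^1,\qquad v^{2,+}=u^2,\\
w^{i,+}&=w^{i+1}\quad(i=1,\ldots,r+1),\qquad w^{r+2,+}=u^3 .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:three}
The origin is a regular equilibrium of \eqref{eq:per}, and the system is forward-flat if and only if the permanent of $M$ is zero. Consequently, for polynomial three-input systems given by straight-line programs, deciding forward-flatness at a regular origin is coNP-hard.
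\end{thm}

\begin{proof}
Both products in $\pi$ are multi-affine, so $\pi$ has degree at most two in each variable. Multi-affine monomials are orthonormal for the uniform measure on $\{\pm1\}^r$, and the monomials common to both products correspond to permutations. Hence the mean $\gamma$ of $\pi$ over $\{\pm1\}^r$ is the permanent of $M$.

For $0\leq k\leq r$, let $R_k$ be the mean of $R$ over the values $\pm1$ of its first $k$ arguments, with the remaining arguments renamed $w^1,\ldots,w^{r+2-k}$. Thus $R_r=\gamma\,(w^1)^3w^2$. Use adapted coordinates with $\xi=(v^1,v^2,w^1)$. We show by induction that there are functions $z_k,v_k^1,v_k^2$, which differ from $z,v^1,v^2$ by polynomials in $w$ vanishing at $0$, such that
\begin{align}
P_{k+1}&=\spn\{\dd z_k,\dd v_k,\dd w^1,\ldots,\dd w^{r+2-k}\},\label{eq:perP}\\
z_k&=z_k^++(1+v_k^{1,+})w^1+v_k^{2,+}\bigl((w^1)^2-1\bigr)+R_k .\label{eq:perz}
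\end{align}
For $k=0$ this is \eqref{eq:per}.

Assume \eqref{eq:perP} and \eqref{eq:perz} for some $k\leq r$. The functions $(v_k^1,v_k^2,w^1)$ complete $\theta$ to coordinates, and $w^{i+1}=w^{i,+}$. Therefore $Q_{k+1}^0$ is spanned by $\dd w^{1,+},\ldots,\dd w^{r+1-k,+}$ and
\[
\omega_k=\dd z_k^++w^1\dd v_k^{1,+}+\bigl((w^1)^2-1\bigr)\dd v_k^{2,+}.
\]
The first two derivatives of $\omega_k$ with respect to $w^1$ each raise the dimension by one at every point. So step $k+1$ is regular, and
\[
P_{k+2}=\spn\{\dd z_k,\dd v_k,\dd w^1,\ldots,\dd w^{r+1-k}\}.
\]
If $k<r$, write $R_k=\rho_0^++\rho_1^+w^1+\rho_2^+(w^1)^2$ with polynomials $\rho_i(w^1,\ldots,w^{r+1-k})$. These vanish at $0$, and $R_{k+1}=\rho_0+\rho_2$. Substitution shows that
\[
z_{k+1}=z_k+\rho_0+\rho_2,\qquad v_{k+1}^1=v_k^1+\rho_1,\qquad v_{k+1}^2=v_k^2+\rho_2
\]
satisfy \eqref{eq:perP} and \eqref{eq:perz} for $k+1$.

For $k=r$ we have obtained $P_{r+2}=\spn\{\dd z_r,\dd v_r,\dd w^1\}$. By \eqref{eq:perz}, $Q_{r+2}^0$ is spanned by
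\[
\omega_r+\gamma\,(w^1)^3\,\dd w^{1,+}.
\]
If $\gamma\neq0$, the derivatives with respect to $w^1$ give the constant dimensions $1,2,3,4$, and $P_{r+3}=P_{r+2}\neq0$. If $\gamma=0$, they give the constant dimensions $1,2,3$, and $P_{r+3}=\spn\{\dd z_r,\dd v_r\}$. In this case \eqref{eq:perz} shows that $\partial_{w^1}z_r=1$ at the origin, in the coordinates $(\theta,v_r,w^1)$. Hence $(\theta,z_r,v_r)$ are coordinates, so $Q_{r+3}^0=0$ and $P_{r+4}=0$.

In both cases the origin is regular, and Theorem~\ref{thm:main} gives the equivalence. A straight-line program for \eqref{eq:per} can be written in polynomial time. By (C2), unsatisfiability therefore reduces to forward-flatness.
\end{proof}

\section{Conclusion}

At a regular equilibrium, forward-flatness is a single rank condition on a finite jet of the system map, and it is the same property for continuous and for smooth flat outputs. A flat output of least order can be selected from Taylor coefficients, so no differential equation has to be solved, although the local inversions involved need not have a closed form. For polynomial systems with rational coefficients and a regular origin, the decision problem is PSPACE-complete. The systems in that lower bound have an unbounded number of inputs. For three inputs, with systems given by straight-line programs, we have proved only coNP-hardness. The exact complexity for a fixed number of inputs, in particular for two, is left open.

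\end{document}
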